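# An Õ(√OPT)-Approximation for the Minimum Fill-In of a Cholesky Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fill-in of a sparse Cholesky factorization is the number of zero entries that become structurally non-zero. It depends on the ordering of the variables, and its minimum $\varphi$ is NP-hard to compute. To our knowledge, the best polynomial-time guarantee in terms of $\varphi$ for general matrices has been $8\varphi^2$ since 1998. We give a deterministic polynomial-time algorithm that finds, for every symmetric sparsity pattern, an ordering with fill-in $O(\varphi^{3/2}\log^5(\varphi+1))$. For matrices of dimension $n$ its approximation ratio is also $O(n^{2/3}\log^{10/3}n)$. If some optimal ordering creates at most $k\ge1$ fill edges at all but $k$ of the variables, the ratio is $O(k\log^5(\varphi+1))$.

## 1 Introduction

Inference in Gaussian models with many parameters often comes down to factorizing a sparse precision matrix, $\mathbf Q=\mathbf L\mathbf L^T$. An example is the crossed random effects model

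$$y_{ij}=\mu+a_i+b_j+\varepsilon_{ij},$$

where the observed pairs $(i,j)$ determine the pattern of $\mathbf Q$. The thesis from which this work starts ([Thesis]) expresses the cost of the factorization through the fill graph, and studies how that graph depends on the ordering. It proves that $\mu$ should come last and analyzes two special designs. It also finds numerical evidence that no generic ordering rule makes $\mathbf L$ sparse for every design. Pandolfi et al. [2024] report similar findings.

What can still be asked of a generic rule is that it creates little fill-in *whenever this is possible*. Let $n_{\mathbf Q}$ and $n_{\mathbf L}$ be the numbers of structural non-zeros in the lower triangles of $\mathbf Q$ and $\mathbf L$, and let

$$\varphi=\min_{\text{orderings}}\,(n_{\mathbf L}-n_{\mathbf Q}).$$

Computing $\varphi$ is the Minimum Fill-In problem, which is NP-hard (Yannakakis [1981]). Natanzon et al. [2000], in work first presented in 1998, find an ordering with fill-in at most $8\varphi^2$. For graphs of maximum degree $d$ they also obtain the ratio $O(d^{2.5}\log^4(nd))$. Cao and Sandeep [2016] describe the quadratic algorithm as the only one known for general graphs, and we are not aware of a later improvement.

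Agrawal et al. [1993] approximate the total size $n_{\mathbf L}$ instead. Their bound is stronger than ours when $\varphi$ is at least comparable to $n_{\mathbf Q}$. It gives no bound on the fill-in in terms of $\varphi$ alone.

### 1.1 Main Contributions

The main result is Theorem 7.1. By Corollary 7.1.1, it gives for every graph an ordering with fill-in

$$O\big(\varphi^{3/2}\log^5(\varphi+1)\big).$$

Up to logarithms, the approximation ratio thus falls from $\varphi$ to $\sqrt\varphi$. In terms of the dimension it falls from $n$ to $n^{2/3}$. The theorem gives a smaller ratio when the optimal fill is thinly spread apart from a few exceptional variables (Corollary 7.1.2). No bound on degrees or clique sizes is assumed.

The algorithm is a form of nested dissection (George [1973]). Its main difficulty is that a separator which is cheap to complete can make the remaining subproblems much more expensive, and this effect could compound from level to level. We compare every subproblem with one fixed optimal solution. The damage is then confined to pairs that contain one of $\tilde O(\sqrt\varphi)$ special vertices. The other vertex of such a pair is either special too or can be charged to an optimal fill edge, and each such edge is charged at most twice per level.

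Several ingredients are known.

- Section 2 adapts ideas of Kaplan et al. [1999], Natanzon et al. [2000] and Berry et al. [2006].
- Fomin and Villanger [2013] use, in an exact algorithm, the fact that the cliques of an optimal solution have a simple description up to $O(\sqrt\varphi)$ vertices.
- Separators made of a clique and a few further vertices are used for chordal vertex deletion by Agrawal et al. [2020].
- Our linear program has spreading constraints in the style of Even et al. [1999]. It is rounded by region growing (Leighton and Rao [1999], Garg et al. [1996]).

### 1.2 Outline of This Paper

Section 2 relates fill-in to a covering problem. Section 3 shows how solutions of subproblems are joined, and Section 4 states the algorithm. Section 5 compares the subproblems with a fixed solution. Section 6 constructs the separators, and Section 7 proves the main theorem. Sections 8 and 9 give a summary and open questions.

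### 1.3 Conventions and Definitions

We work with the graph $G=(V,E)$ of $\mathbf Q$ and ignore numerical cancellation. For a vertex set $C$, we write $N(C)$ for its neighbours outside $C$, and $N[C]=C\cup N(C)$. A subscript indicates the graph where needed. A *non-edge* is a pair of distinct non-adjacent vertices, and these are *non-neighbours* of each other.

A *hole* is an induced cycle of length at least four. A graph without holes is *chordal*. A *triangulation* of $G$ is a chordal supergraph on $V$, and its additional edges are its *fill edges*. The *fill graph* of an ordering joins two vertices if $G$ has a path between them whose interior vertices precede both. An ordering is *perfect* if its fill graph is $G$ itself.

We use the following standard facts (Rose et al. [1976], Golumbic [1980]).

- Every fill graph is a triangulation. A perfect ordering of a triangulation $H$ can be found in polynomial time, and its fill graph for $G$ is contained in $H$. Hence $\varphi$ is the least number of fill edges in a triangulation.
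- Induced subgraphs of chordal graphs are chordal. A non-empty chordal graph has a *simplicial* vertex, meaning one whose neighbours form a clique. It also has a perfect ordering that ends with any prescribed clique.
- A graph is chordal if and only if it is the intersection graph of a family of subtrees of a tree.
- Adding a vertex adjacent to all others preserves chordality. So does *gluing*, that is, taking the union of two chordal graphs whose common vertices form a clique in both.

We also use the standard polynomial-time 2-approximation for weighted vertex cover.

**Definition 1.1.** A set $Z\subseteq V$ is *$k$-dense* if at most $k$ of its vertices have more than $k$ non-neighbours in $G[Z]$.

Subsets of $k$-dense sets are $k$-dense.

## 2 Fill-In as a Covering Problem

We first ask which vertices have to receive fill edges.

**Definition 2.1.** An edge is *critical* if it lies on a hole. A *cover* is a vertex set that contains an endpoint of every critical edge.

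Let $a,b$ be non-adjacent neighbours of $v$. The path $a,v,b$ lies on a hole exactly when $a,b\in N(K)$ for some component $K$ of $G-N[v]$. In that case a shortest path from $a$ to $b$ through $K$ closes the hole. The critical edges can therefore be listed in polynomial time.

**Lemma 2.1.** *(a) The endpoints of the fill edges of any triangulation form a cover. (b) Given a cover $U$, one can find in polynomial time a triangulation all of whose fill edges lie inside $U$.*

*Proof.* (a) Let $uv$ lie on a hole. In the triangulation, take a shortest cycle through $uv$ on the vertices of that hole. It has no chord, so it is a triangle. One of its other two edges is a fill edge.

(b) If $G$ is complete or $U=V$, return the complete graph. Otherwise choose $v\notin U$, and turn $N(K)$ into a clique for every component $K$ of $G-N[v]$. If $ab$ is a new edge, then $va$ and $vb$ are critical, so $a,b\in U$. In the enlarged graph, let $G_0$ be induced by $N(v)$ and $G_K$ by $N[K]$.

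We claim that $U$ restricts to a cover of each of these graphs. A hole that uses a new edge $ab$ inside $N(K)$ meets the clique $N(K)$ only in $a$ and $b$. For a hole of $G_K$, replace this edge by the path $a,v,b$. For a hole of $G_0$, replace each new edge by a shortest path through its component $K$; different new edges use different components. In both cases we obtain a hole of $G$ that contains all the old edges of the given hole. This proves the claim.

Triangulate $G_0$ and the $G_K$ recursively, add $v$ to $G_0$, and glue along the cliques $N(K)$. The recursion has depth at most $|V|$. A non-edge passes to at most one subproblem, so each level has at most $|V|^2$ non-complete subproblems. ∎

A 2-approximate cover has at most $4\varphi$ vertices, so Lemma 2.1 recovers the known bound $8\varphi^2$. We will apply it only at the leaves of our recursion.

### 2.1 Reducing the Number of Vertices

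The following simple version of the known kernel lets us replace $\log n$ by $\log\varphi$.

**Lemma 2.2.** *Given $G$ and $f\ge1$, one can in polynomial time add a set $E_0$ of edges and then delete vertices, such that the resulting graph $G'$ has two properties.*

1. *A triangulation of $G'$ with $g$ fill edges yields, in polynomial time, one of $G$ with at most $g+|E_0|$ fill edges.*
2. *If $H$ is a triangulation of $G$ with at most $f$ fill edges, then $E_0\subseteq E(H)$ and $G'$ has at most $6f^3$ vertices.*

*Proof.* As long as there is a non-edge $ab$ for which $a,v,b$ lies on a hole for more than $2f$ vertices $v$, add $ab$. By induction $H$ triangulates the current graph. If $ab$ were missing from $H$, each such $v$ would need a fill edge, which is impossible. So $E_0\subseteq E(H)$.

Now delete all vertices that lie on no hole. By Lemma 2.1(a) there is a cover $U$ of size at most $2f$. A vertex outside $U$ on a hole has both its neighbours on that hole in $U$. Hence at most $2f+2f\binom{2f}{2}\le6f^3$ vertices remain.

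It remains to reinsert a vertex $v$ that lies on no hole. For each component $K$ outside $N[v]$, the set $N(K)$ is a clique. Restrict the given triangulation to $N(v)$ and to each $N[K]$, add $v$ to the first restriction, and glue. This creates no further fill edges. ∎

## 3 Splitting a Graph into Marginal Graphs

**Definition 3.1.** For $P\subseteq V$, the *marginal graph* $G\langle P\rangle$ has vertex set $P$. Two vertices are adjacent in it if $G$ has a path between them with no interior vertex in $P$.

This graph, also called the torso, is the structural pattern of the marginal precision matrix of the variables in $P$. It arises from $G[P]$ by turning $N(K)$ into a clique for every component $K$ of $G-P$. For $P'\subseteq P$, the definition gives

$$(G\langle P\rangle)\langle P'\rangle=G\langle P'\rangle. \tag{1}$$

The next lemma lets us recurse on marginal graphs. In particular, a subproblem need not treat its whole boundary as a clique.

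**Lemma 3.1.** *Let $\Gamma$ be a graph, $S$ a set of its vertices, and $C_1,\dots,C_r$ the components of $\Gamma-S$. Given triangulations $H_j$ of $\Gamma\langle N[C_j]\rangle$, one can find in polynomial time a triangulation of $\Gamma$ in which every edge lies inside $S$ or belongs to some $H_j$.*

*Proof.* We use induction on $r$. For $r=0$, take the complete graph.

Otherwise let $K$ be a component of $\Gamma-N[C_1]$. Then $N(K)\subseteq N(C_1)\subseteq S$. The set $N(K)$ is a clique of $H_1$, by paths through $K$. It is also a clique of $\Gamma_K=\Gamma\langle N[K]\rangle$, by paths through $C_1$. All other edges of $\Gamma_K$ are edges of $\Gamma$.

The components of $\Gamma_K-S$ are therefore the sets $C_j\subseteq K$, with unchanged neighbourhoods. By (1), their marginal graphs are unchanged too. Triangulate each $\Gamma_K$ by induction and glue it to $H_1$ along $N(K)$. Altogether $r$ calls have a component to process, and each makes at most $|V(\Gamma)|$ further calls. ∎

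## 4 The Ordering Algorithm

In Sections 4 to 6, $G$ has $n\ge4$ vertices and $f,k\ge1$ are integer parameters. Put

$$\ell=\Big\lceil\frac{\ln n}{\ln(10/7)}\Big\rceil,\qquad \lambda=\lceil120\ln(2n+2)\rceil,\qquad q=2k\ell,\qquad \sigma=(\lambda\ell+1)q .$$

Thus $\sigma=O(k\log^3n)$.

A *task* is a triple $(P,W,A)$ with $W,A\subseteq P\subseteq V$. Its goal is to triangulate $\Gamma=G\langle P\rangle$. The pairs inside $W$ have already been paid for. The set $A$ records earlier separator vertices, which later separators may reuse. We write $M=P\setminus W$ and measure progress by $m=|M|$.

**Definition 4.1.** A pair $(S,Z)$ of subsets of $P$ is a *valid split* if the following hold.

- **(S1)** $Z$ is $k$-dense and $|S\setminus(Z\cup A)|\le\lambda q$.
- **(S2)** Every component $C$ of $\Gamma-S$ has $|C|\le0.7m$, with at most one exception. The exceptional component satisfies $|N_\Gamma[C]\setminus W|\le0.7m$.

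The *cost* of a split is the number of non-edges of $\Gamma$ inside $S$.

> **Algorithm 1:** Triangulate$(P,W,A)$, first called on $(V,\emptyset,\emptyset)$.
>
> 1. For $j=1,\dots,2n+1$, compute a 2-approximate minimum weight cover $U_j$ of $\Gamma$, with weight $1$ on $W$ and weight $j$ on $M$.
> 2. If $m<10\lambda\sigma$ or $|U_1|<4\sigma$, the task is a *leaf*. Choose $j$ to minimize $|U_j\setminus W|\,|U_j|$, and call this value the *cost* of the leaf. Return the triangulation that Lemma 2.1(b) gives for $U_j$.
> 3. Otherwise the task is *internal*. Among the candidates of Section 6.2, choose a valid split $(S,Z)$ of least cost. This is the cost of the task.
> 4. For each component $C$ of $\Gamma-S$, solve the task $(P',W',A')$ with $P'=N_\Gamma[C]$ and $A'=(A\cup(S\setminus Z))\cap P'$. Take $W'=W\cap P'$ if $C$ is exceptional, and $W'=N_\Gamma(C)$ otherwise.
> 5. Join the results by Lemma 3.1.

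The run is abandoned if step 3 finds no valid split, or if more than $2f\ell$ internal tasks arise. Each task takes polynomial time and has at most $n$ children, so every run takes polynomial time.

By (S2), a task at depth $d$ has $m\le0.7^dn$. Internal tasks therefore have depth at most $\ell-1$. By (S1), a task at depth $d$ has $|A|\le\lambda qd$. Also, (1) gives for every child

$$\text{each edge of }G\langle P'\rangle\text{ is an edge of }\Gamma\text{ or lies inside }S. \tag{2}$$

**Lemma 4.1.** *The number of fill edges produced by a completed run is at most the total cost of its tasks.*

*Proof.* By (2) and induction, every edge of $G\langle P\rangle$ that is not in $G$ lies inside the set $S$ of a proper ancestor of the task. The same holds for every pair inside $W$.

Consider a fill edge of the output. If it lies inside the set $S$ of some task, take such a task of least depth. There it is a non-edge of $\Gamma$, so the cost of that split counts it. Otherwise Lemma 3.1 shows that it belongs to the triangulation of a leaf. It is neither an edge of that leaf's graph nor inside its set $W$, so the cost of the leaf counts it. ∎

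## 5 Comparison with a Fixed Triangulation

In Sections 5 and 6 we make the following assumption. The algorithm does not know $H$.

**Assumption.** *$H$ is a triangulation of $G$ with at most $f$ fill edges, and every clique of $H$ is $k$-dense.*

### 5.1 Special Vertices

Our separators need not be cliques of $H$, but they fail to be so only at a few vertices.

**Lemma 5.1.** *Every $k$-dense set $Z$ has a subset $\Delta$ with $|\Delta|\le2k$ such that $Z\setminus\Delta$ is a clique of $H$.*

*Proof.* Remove the vertices with more than $k$ non-neighbours in $G[Z]$. If vertices remain, take one that is simplicial in the subgraph of $H$ they induce, and remove its at most $k$ non-neighbours in that subgraph. ∎

**Lemma 5.2.** *Each task $(P,W,A)$ at depth $d$ can be assigned a set $B\subseteq P$ with $|B|\le2kd$ such that, for $\Theta=A\cup B$:*

1. *every edge of $\Gamma-\Theta$ is an edge of $H$;*
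2. *$W\setminus\Theta$ is a clique of $H$;*
3. *the set $\Theta'$ of any child is contained in $\Theta\cup S$.*

*In particular $|\Theta|\le\sigma$.*

*Proof.* At the root take $B=\emptyset$. For a split $(S,Z)$, take $\Delta\subseteq Z$ from Lemma 5.1, and give each child $B'=(B\cup(\Delta\cap S))\cap P'$. Then $(S\cap P')\setminus\Theta'\subseteq Z\setminus\Delta$ is a clique of $H$. The first claim follows from (2), and the second from the choice of $W'$. The third holds by construction. Finally, $|\Theta|\le\lambda q\ell+2k\ell=\sigma$. ∎

We call the vertices of $\Theta$ *special*. The distinction between $A$ and $B$ matters: the number of new vertices that a split adds to $A$ will depend on the bound for $|B|$, but not on $|A|$. This keeps the growth of $\Theta$ additive.

### 5.2 Active Vertices

**Definition 5.1.** The *shadow* of $y\in V$ in $P$ is $\{y\}$ if $y\in P$. It is $N_G(K)$ if $y$ lies in the component $K$ of $G-P$. An ordered pair $(z,y)$ is *live* in $P$ if

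- $z\in P$,
- $zy$ is a fill edge of $H$, and
- the shadow of $y$ contains a non-neighbour of $z$ in $G\langle P\rangle$.

In that case $z$ is *active*. We write $t$ for the number of active vertices of a task, and $R$ for the set of its active or special vertices.

**Lemma 5.3.** *For every task, $\Gamma$ has a triangulation $H_P\supseteq H[P]$ such that $H_P-\Theta=H[P\setminus\Theta]$ and all fill edges of $H_P$ lie inside $R$.*

*Proof.* Represent $H$ by subtrees $T_v$ of a tree. For a component $K$ of $G-P$, the union $T_K=\bigcup_{y\in K}T_y$ is a subtree. It meets $T_s$ for every $s\in N_G(K)$.

For each special vertex $s$, enlarge $T_s$ by all $T_K$ with $s\in N_G(K)$. Leave the other subtrees unchanged. Let $H_P$ be the resulting intersection graph on $P$. It is chordal, contains $H[P]$, and agrees with it outside $\Theta$.

Let $zw$ be an edge of $\Gamma$ that is not in $G$. If neither end is special, it is in $H$ by Lemma 5.2. If $w$ is special, choose $K$ with $z,w\in N_G(K)$. Then $T_z$ meets $T_K$, which is part of the enlarged subtree of $w$. Hence $H_P\supseteq\Gamma$.

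Finally, let $zw$ be an edge of $H_P$ but not of $\Gamma$, with $z$ not special. Then $T_z$ meets the original subtree $T_y$ of some $y$ whose shadow contains $w$. So $zy$ is an edge of $H$. It is not an edge of $G$, since otherwise $zw$ would be an edge of $\Gamma$. Thus $(z,y)$ is live and $z$ is active. ∎

**Corollary 5.3.1.** *The set $R$ is a cover of $\Gamma$, and every internal task has $t\ge\sigma$.*

*Proof.* The first claim is Lemma 2.1(a). For an internal task it gives $4\sigma\le|U_1|\le2|R|\le2(t+\sigma)$. ∎

Different tasks can share many vertices. Nevertheless, their numbers of active vertices have a small sum.

**Lemma 5.4.** *In any family of tasks none of which is an ancestor of another, the values $t$ sum to at most $2f$.*

*Proof.* There are at most $2f$ ordered fill edges. It suffices to show that none is live in two tasks of the family. Let these tasks have vertex sets $P_1,P_2$.

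At their last common ancestor, with vertex set $P$, there are distinct components $C_1,C_2$ of $\Gamma-S$ with $P_i\subseteq N_\Gamma[C_i]$. Enlarge $C_2$ by all components of $G-P$ adjacent to it. The resulting set is connected in $G$ and disjoint from $P_1$, and its closed neighbourhood contains $P_2$. Hence some component $K^*$ of $G-P_1$ satisfies

$$P_2\subseteq N_G[K^*].$$

In particular, $P_1\cap P_2$ lies in $N_G(K^*)$, which is a clique of $G\langle P_1\rangle$.

Suppose $(z,y)$ is live in both tasks. Then $z\in N_G(K^*)$. If $y\in N_G[K^*]$, its shadow in $P_1$ lies in this clique, contrary to liveness. So $y\notin N_G[K^*]$, and in particular $y\notin P_2$. By symmetry $y\notin P_1$.

Let $K_i$ be the component of $G-P_i$ containing $y$. Since $K_1\ne K^*$, the set $K_1$ avoids $N_G[K^*]$ and hence $P_2$. Thus $K_1\subseteq K_2$, and by symmetry $K_1=K_2$. The shadow $N_G(K_1)$ therefore lies in $P_1\cap P_2\subseteq N_G(K^*)$. This again contradicts liveness. ∎

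## 6 Finding a Cheap Split

We now show that every internal task has a valid candidate of cost $O(\lambda\sigma t)$.

### 6.1 Central Cliques and Region Growing

**Lemma 6.1.** *There is a clique $\Omega$ of $H_P$ such that every component $D$ of $H_P-\Omega$ has $|D\cap M|\le m/2$. Moreover, if $D$ meets $W\setminus\Theta$, then $|N_{H_P}[D]\cap M|\le m/2$, and at most one component does so.*

*Proof.* The set $W_0=W\setminus\Theta$ is a clique of $H_P$, so it meets at most one component. If every component of $H_P-W_0$ contains at most $m/2$ vertices of $M$, take $\Omega=W_0$.

Otherwise take a perfect ordering of $H_P$ that ends with $W_0$. Let $D_a$ be the component of $a$ in the subgraph induced by $a$ and the earlier vertices. Choose the first $a$ with $|D_a\cap M|>m/2$. Then $D_a$ avoids $W_0$. Since the ordering is perfect, $\Omega=\{a\}\cup N_{H_P}(D_a)$ is a clique.

A component of $H_P-\Omega$ inside $D_a$ equals $D_{a'}$ for an earlier $a'$, so it contains at most $m/2$ vertices of $M$. The closed neighbourhood of any other component avoids $D_a$, so it contains fewer than $m/2$ vertices of $M$. ∎

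Given vertex lengths $x_v\ge0$, let $\operatorname{dist}(u,v)$ be the least total length of the vertices on a path from $u$ to $v$, including its ends. It is infinite if there is no such path. The following standard lemma is proved in Appendix A.

**Lemma 6.2.** *Given a graph with $n'$ vertices and non-negative rational prices $c_v$ and lengths $x_v$, one can find in polynomial time a vertex set $X$ of price at most $40\ln(n'+1)\sum_vc_vx_v$ with the following property. If $u,v$ lie in one component after deleting $X$, then $\operatorname{dist}(u,v)<1/10$.*

### 6.2 The List of Candidates

For each $\tau\in\{1,\dots,2n\}$ we carry out three steps.

**Peeling.** Start with $G[P]$. Look for a vertex whose closed neighbourhood $Z$ in the remaining graph is $k$-dense and contains at most $2k\tau$ non-edges of $\Gamma$. Record $Z$, delete the vertex, and repeat while possible. No edges are added in this process.

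**Choosing a free part.** For every recorded $Z$, try $Z_0=Z$, and try $Z_0=Z\cap N_\Gamma(h)$ for each $h\in P$.

**Completing the separator.** Form an auxiliary graph from $\Gamma-Z_0$. Add a root $\rho$, and for each $w\in W\setminus Z_0$ add a *copy* $w'$ adjacent to $w$ and $\rho$. Call $s\in P\setminus Z$ *eligible* if it has at most $2\tau$ non-neighbours in $Z_0$ with respect to $\Gamma$. Set the following prices.

| Vertex | Price |
|---|---|
| in $Z\setminus Z_0$ | $1/\tau$ |
| eligible and in $A$ | $0$ |
| eligible and not in $A$ | $1/q$ |
| a copy | $1/\sigma$ |
| any other vertex, including $\rho$ | $\lambda+1$ |

Minimize $\sum_vc_vx_v$ over lengths $x\ge0$ subject to

$$\sum_{v\in M}\min\{1,\operatorname{dist}(u,v)\}\ge m/2\qquad\text{for all }u\in P\setminus Z_0, \tag{3}$$

$$\sum_{v\in M}\min\{1,\operatorname{dist}(\rho,N_\Gamma[v])\}\ge m/2. \tag{4}$$

Distances refer to the auxiliary graph, with the vertices of $Z_0$ at infinite distance. The distance to a set is the distance to its nearest vertex. With the usual variables for lower bounds on distances, this is a linear program of polynomial size.

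Apply Lemma 6.2 to an optimal solution to obtain $X$. The candidate is $(S,Z)$ with $S=Z_0\cup(X\cap P)$.

### 6.3 Existence of a Cheap Candidate

**Proposition 6.3.** *For every internal task, some candidate is a valid split of cost at most $3\lambda\sigma t$.*

*Proof.* Take $\tau=2t$. By Corollary 5.3.1, $|R|\le\tau$ and $2k\le\sigma\le\tau/2$. Let $\Omega$ be the clique of Lemma 6.1.

*Step 1: peeling deletes every vertex.* Take a vertex that is simplicial in the subgraph of $H$ induced by the remaining vertices. Its remaining closed neighbourhood $Z$ in $G$ is a clique of $H$, so it is $k$-dense. It is also a clique of $H_P$, so its non-edges in $\Gamma$ lie inside $R$. The at most $k$ vertices with more than $k$ non-neighbours in $G[Z]$ account for at most $k\tau$ of these non-edges. The other vertices of $R$ account for at most $k\tau$. So the vertex can be deleted.

*Step 2: some recorded set contains most of $\Omega$.* The set $\Omega\setminus\Theta$ is a clique of $H$ and hence $k$-dense. Let $\Omega'$ consist of those of its vertices that have at most $k$ non-neighbours in $G[\Omega\setminus\Theta]$. Let $Z$ be the set recorded when the first vertex of $\Omega'$ is deleted, or any recorded set if $\Omega'$ is empty. Then $|\Omega'\setminus Z|\le k$. Put $Y=\Omega\setminus Z$. Since the task has depth at most $\ell-1$,

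$$|Y\setminus A|\le2k+|B|\le q. \tag{5}$$

*Step 3: the free part.* We claim that one of the choices of $Z_0$ satisfies

$$|(\Omega\cap Z)\setminus Z_0|\le\tau,\qquad\text{and every vertex of }Y\text{ is eligible.} \tag{6}$$

If $Y$ is empty, take $Z_0=Z$. Otherwise take $\Delta\subseteq Z$ from Lemma 5.1. The sets $Y$ and $Z\setminus\Delta$ are disjoint cliques of $H_P$. The neighbourhoods in $Z\setminus\Delta$ of the vertices of $Y$, taken in $H_P$, are nested, because two incomparable ones would give a hole of length four. Choose $h\in Y$ with the smallest such neighbourhood, and put $Z_0=Z\cap N_\Gamma(h)$.

Each vertex of $(\Omega\cap Z)\setminus Z_0$ is joined to $h$ by a fill edge of $H_P$, so it lies in $R$. This gives the first part of (6).

Each vertex of $Z_0\setminus\Delta$ is adjacent to $h$, and hence in $H_P$ to every $y\in Y$. The non-neighbours of $y$ in $Z_0$ with respect to $\Gamma$ therefore lie in $R\cup\Delta$. There are at most $\tau+2k\le2\tau$ of them, which gives the second part.

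*Step 4: the linear program has value at most 3.* Give length one to the vertices of $\Omega\setminus Z_0$ and to the copies of special vertices. Give length zero to all other vertices. By (5), (6) and $|\Theta|\le\sigma$, the objective is at most $3$.

Delete the vertices of length one. Every remaining copy belongs to a vertex of the clique $W\setminus\Theta$. Hence the part in $P$ of each remaining component lies within one component of $H_P-\Omega$. For the component of $\rho$, this part is empty or lies within the component that meets $W\setminus\Theta$. Lemma 6.1 now gives (3) and (4).

The auxiliary graph has at most $2n+1$ vertices, so $X$ has price at most $\lambda$. Consequently $\rho\notin X$, the set $X$ contains at most $\lambda\sigma$ copies, all vertices of $S\setminus Z$ are eligible, and

$$|S\setminus(Z\cup A)|\le\lambda q,\qquad|(S\cap Z)\setminus Z_0|\le\lambda\tau. \tag{7}$$

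In particular (S1) holds.

*Step 5: balance.* Let $C$ be a component of $\Gamma-S$ and let $u\in C$. All of $C$ is within distance $1/10$ of $u$. Thus (3) gives $m/2\le m-|C\cap M|+m/10$, that is, $|C\cap M|\le0.6m$.

Suppose $|C|>0.7m$. Then $|C\cap W|>0.1m\ge\lambda\sigma$, so some vertex of $C\cap W$ has its copy outside $X$. All of $C$ is therefore within distance $1/10$ of $\rho$. In the same way as before, (4) gives $|N_\Gamma[C]\cap M|\le0.6m$.

Suppose there were two such components. Each would contain more than $\lambda\sigma-\sigma\ge k$ vertices of $W\setminus\Theta$, and no edge of $G$ joins them. This is impossible, because $W\setminus\Theta$ is a clique of $H$ and so is $k$-dense. Hence (S2) holds.

*Step 6: cost.* At most $2k\tau$ non-edges lie inside $Z$. Every other non-edge in $S$ has an end in $S\setminus Z$, and $|S\setminus Z|\le|A|+\lambda q\le\sigma$. By eligibility and (7), a vertex of $S\setminus Z$ has at most $2\tau+\lambda\tau+\sigma$ non-neighbours in $S$. The cost is therefore at most

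$$2k\tau+\sigma(2\tau+\lambda\tau+\sigma)\le(\lambda+4)\sigma\tau\le3\lambda\sigma t.\qquad∎$$

## 7 Fill-In of the Resulting Ordering

**Theorem 7.1.** *There is a deterministic polynomial-time algorithm that, given only a graph $G$, returns an ordering with the following property. Let $f,k\ge1$ be integers such that $G$ has a triangulation with at most $f$ fill edges all of whose cliques are $k$-dense. Then the fill-in of the ordering is*

$$O\big(kf\log^5(f+1)\big),$$

*with an absolute constant. If $G$ is chordal, the fill-in is zero.*

*Proof.* If $G$ is chordal, return a perfect ordering. Otherwise try all $f\le|V|^2$ and $k\le|V|$, since larger values only weaken the claim. For each pair, apply Lemma 2.2, run Algorithm 1 on the reduced graph unless it is empty, and lift the result to $G$. Return a perfect ordering of the best triangulation obtained.

Consider a pair $(f,k)$ as in the statement. The reduction adds at most $f$ edges and leaves $n\le6f^3$ vertices. If any remain, then $n\ge4$, because they lie on holes. The given triangulation restricts to one of the reduced graph, and its cliques remain $k$-dense. So the assumption of Section 5 holds.

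By Proposition 6.3, step 3 of Algorithm 1 always finds a valid split. Applying Lemma 5.4 to each depth, and once to the leaves, gives

$$\sum_{\text{internal tasks}}t\le2f\ell,\qquad\sum_{\text{leaves}}t\le2f. \tag{8}$$

Since $t\ge\sigma$ for internal tasks, there are at most $2f\ell/\sigma$ of them, and the run is completed. Their total cost is at most $6\lambda\sigma\ell f$.

Now consider a leaf, and put $u=|R\setminus W|$. Recall that $R$ is a cover. If $u=0$, then $U_{2n+1}$ has weight at most $2n$, so it lies in $W$ and the cost is zero. Otherwise take $j=\lceil|R|/u\rceil$, so that $|R|\le ju\le2|R|$. The weight of $U_j$ is at most $2(|R|+ju)$. Hence $|U_j\setminus W|\le4u$ and $|U_j|\le6|R|$, and the cost of the leaf is at most $24u|R|$. There are three cases.

- If $t<\sigma$, then $|R|\le2\sigma$, and the cost is at most $48\sigma(t+|\Theta\setminus W|)$.
- If $t\ge\sigma$ and $m<10\lambda\sigma$, then $u\le m$ and $|R|\le2t$. The cost is at most $480\lambda\sigma t$.
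- If $t\ge\sigma$ and $|U_1|<4\sigma$, the cost is at most $|U_1|^2\le16\sigma t$.

It remains to sum $|\Theta\setminus W|$ over the leaves. This term is zero at the root. For the child given by a non-exceptional component $C$, Lemma 5.2 shows that $\Theta'\setminus W'\subseteq\Theta\cap C$. These sets are disjoint, so such children of one task contribute at most $\sigma$ together. The exceptional child contributes at most $\sigma$. As there are at most $2f\ell/\sigma$ internal tasks, the sum is at most $4f\ell$.

By Lemma 4.1 and (8), the fill-in is at most

$$f+6\lambda\sigma\ell f+960\lambda\sigma f+192\sigma\ell f=O(kf\log^5n).$$

Finally, $\log n=O(\log(f+1))$. ∎

**Corollary 7.1.1.** *For every graph, the algorithm returns an ordering with fill-in $O(\varphi^{3/2}\log^5(\varphi+1))$. On graphs with $n$ vertices its approximation ratio is $O(n^{2/3}\log^{10/3}n)$.*

*Proof.* Let $\varphi\ge1$ and $k=\lceil\sqrt{2\varphi}\,\rceil$. In an optimal triangulation, at most $2\varphi/k\le k$ vertices lie on more than $k$ fill edges. All its cliques are therefore $k$-dense, and Theorem 7.1 applies with $f=\varphi$.

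The ratio is thus $O(\sqrt\varphi\log^5n)$, and it is trivially at most $n^2/\varphi$. The geometric mean of these two bounds, with weights $2/3$ and $1/3$, gives the second claim. ∎

**Corollary 7.1.2.** *Let $k\ge1$, and suppose that in some optimal ordering at most $k$ vertices lie on more than $k$ fill edges. Then the algorithm returns an ordering with fill-in $O(k\varphi\log^5(\varphi+1))$.*

*Proof.* All cliques of that ordering's fill graph are $k$-dense. ∎

The Markovian Design of [Thesis] illustrates this kind of fill pattern. With $d$ observations per level and the ordering used there, all vertices except the last $d-1$ products lie on $O(d)$ fill edges.

## 8 Summary

We gave a polynomial-time ordering rule whose fill-in on every sparsity pattern is at most $\varphi^{3/2}$, up to logarithmic factors in $\varphi$. This improves the quadratic bound of Natanzon et al. [2000]. The rule splits marginal graphs along sets that are close to cliques. In the analysis, each subproblem differs from a fixed optimal solution only at a few special vertices, and the vertices affected by them are counted by the optimal fill edges.

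## 9 Future Work

### 9.1 A Polylogarithmic Ratio

We do not obtain a polylogarithmic ratio for general graphs, and we have no evidence that the exponent $3/2$ is optimal. The loss arises because an active vertex may be charged for every special vertex, even if it lies on only one optimal fill edge. Avoiding this charge is a natural next step.

### 9.2 Cost of the Ordering

The algorithm solves many linear programs, and its constants are large. It is a worst-case guarantee and is not yet a practical substitute for minimum degree heuristics. It would be useful to obtain the same bound in time comparable to that of the factorization.

## Appendix A: Proof of the Region Growing Lemma

Put $\nu=\sum_vc_vx_v$. If $\nu=0$, let $X$ consist of all vertices of positive length. Otherwise choose any remaining vertex $u$ and measure distances in the remaining graph. For $0\le r<1/20$, define

$$D_r=\{v:\operatorname{dist}(u,v)\le r\},\qquad X_r=\{v:\operatorname{dist}(u,v)-x_v\le r<\operatorname{dist}(u,v)\}.$$

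Then $u\in D_r\cup X_r$ and $N(D_r)\subseteq X_r$. Write $c(X_r)$ for the price of $X_r$, and let $g(r)=\nu/n'+\int_0^rc(X_s)\,ds$. A vertex $v$ belongs to $X_s$ for an interval of values $s$ of length at most $x_v$. Hence

$$g(r)\le\frac{\nu}{n'}+\sum_{v\in D_r\cup X_r}c_vx_v\le(n'+1)\,g(0).$$

It follows that $\int_0^{1/20}c(X_r)/g(r)\,dr\le\ln(n'+1)$. So some $r$ satisfies

$$c(X_r)\le20\ln(n'+1)\Big(\frac{\nu}{n'}+\sum_{v\in D_r\cup X_r}c_vx_v\Big).$$

There are only $O(n')$ different pairs $(D_r,X_r)$, so such an $r$ can be found by inspection. Add $X_r$ to $X$, remove $D_r\cup X_r$, and repeat.

There are at most $n'$ rounds and the removed sets are disjoint, so the total price is at most $40\ln(n'+1)\,\nu$. Every component left after deleting $X$ lies in one of the sets $D_r$. Any two vertices of that set are at distance at most $2r<1/10$. ∎

## References

A. Agrawal, P. Klein and R. Ravi. Cutting down on fill using nested dissection: provably good elimination orderings. In *Graph Theory and Sparse Matrix Computation*, Springer, 1993.

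A. Agrawal, D. Lokshtanov, P. Misra, S. Saurabh and M. Zehavi. Polylogarithmic approximation algorithms for weighted-F-deletion problems. *ACM Transactions on Algorithms* 16, 2020.

A. Berry, J.-P. Bordat, P. Heggernes, G. Simonet and Y. Villanger. A wide-range algorithm for minimal triangulation from an arbitrary ordering. *Journal of Algorithms* 58, 2006.

Y. Cao and R. B. Sandeep. Minimum fill-in: inapproximability and almost tight lower bounds. arXiv:1606.08141, 2016.

G. Even, J. Naor, S. Rao and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing* 28, 1999.

F. V. Fomin and Y. Villanger. Subexponential parameterized algorithm for minimum fill-in. *SIAM Journal on Computing* 42, 2013.

N. Garg, V. V. Vazirani and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing* 25, 1996.

A. George. Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis* 10, 1973.

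M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

H. Kaplan, R. Shamir and R. E. Tarjan. Tractability of parameterized completion problems on chordal, strongly chordal, and proper interval graphs. *SIAM Journal on Computing* 28, 1999.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.

A. Natanzon, R. Shamir and R. Sharan. A polynomial approximation algorithm for the minimum fill-in problem. *SIAM Journal on Computing* 30, 2000. Preliminary version in STOC 1998.

A. Pandolfi, O. Papaspiliopoulos and G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729, 2024.

D. J. Rose, R. E. Tarjan and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing* 5, 1976.

[Thesis] The source thesis on sparse Cholesky factorization for 2-factor crossed random effects models.

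M. Yannakakis. Computing the minimum fill-in is NP-complete. *SIAM Journal on Algebraic and Discrete Methods* 2, 1981.
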